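# Dose-specific gains and the rate of convergence of stochastic approximation with virtual observations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The virtual observation recursion of Cheung & Elkind (2010) is a phase I design for continuous safety measurements on a discrete panel of doses. When its slope parameter separates the target dose from the others, only finitely many cohorts receive a wrong dose. Under the same separation condition, we ask how early the last such cohort can be made to occur. For the original recursion, the expected delay can be exponential in the number of doses. We propose a recursion in which each dose has its own gain. It retains the original consistency properties, and its expected delay is at most linear in the number of doses for a given ratio of noise to separation. If the noise has exponential moments, the tail of the delay decays exponentially, at a guaranteed rate that does not involve the number of doses. If the noise also has a positive density and constant variance, this rate is the best possible at every separated curve, among designs that use the same cohort summaries and are consistent for all noise distributions with finite variance. For normal noise with unknown, dose-dependent variances, we bound the rate of every consistent design. A studentized recursion with slowly growing stages attains the bound whenever it is below an explicit constant, and a two-dose example shows that no design attains it without restriction.

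*Some key words*: Bahadur efficiency; Change of measure; Heteroscedasticity; Large deviations; Maximum tolerated dose; Robbins–Monro procedure.

## 1. INTRODUCTION

A phase I trial seeks the dose whose probability of toxicity is nearest a prescribed target, and tries to treat its own participants at that dose. Toxicity is frequently declared when a laboratory value crosses a threshold, as with the liver enzyme measurements in the NeuSTART trial of lovastatin. Motivated by that trial, Cheung & Elkind (2010) adapted the procedure of Robbins & Monro (1951) to continuous measurements taken at a few dose levels. Their device, the virtual observation, extrapolates each response along a line of fixed slope. Their main result, Proposition 1, says that all cohorts from some point on receive the target dose, provided that the slope lies in a window determined by the dose-toxicity curve. It does not say when that point arrives.

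Cheung (2010) and Hu & Cheung (2013) studied the efficiency of related recursions through asymptotic variances, which do not determine the probability of giving a wrong dose. Oron et al. (2011) proved almost sure convergence, under a window condition of the same kind, for interval designs such as that of Ivanova et al. (2007). Some condition is unavoidable, because no design can settle on the right dose for every monotone curve (Azriel et al., 2011). Designs that are efficient at all curves typically misallocate a logarithmic number of patients (Aziz et al., 2021). Knowledge of a separating value permits bounded regret in bandit problems (Bubeck et al., 2013). Exponential error bounds are known for the final recommendation of a noisy binary search (Burnashev & Zigangirov, 1974), with exponents that are optimal up to constant factors for monotone means (Cheshire et al., 2021). To our knowledge, the best rate at which the administered dose can converge under a window condition has not been determined.

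In this article we show that the original recursion can miss the best rate by a factor that is exponential in the number of doses, and that the interval rule can miss it by a factor of two. We then give a recursion with all the conclusions of Cheung & Elkind's Proposition 1, together with finite-sample bounds under the hypotheses of its first part. We prove optimality, including the constant in the exponent, in two settings. The first has constant variance and any positive noise density, and the competitors are designs whose consistency does not depend on the noise distribution. The second has normal noise with unknown and unequal variances. There the competitors are all consistent designs, and the optimal rate must lie below an explicit threshold.

Several ingredients are borrowed. Gains governed by local counts are familiar from asynchronous stochastic approximation (Tsitsiklis, 1994). Between two adjacent doses, both the original recursion and ours resemble the satisficing rule of Tamatsukuri & Takahashi (2019). Our bounds on competing designs combine the change of measure of Bahadur (1960) with the absolute continuity argument of Azriel et al. (2011).

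## 2. STOCHASTIC APPROXIMATION WITH DOSE-SPECIFIC GAINS

### 2.1. Problem formulation

Cohort $i$ has $m\ge2$ patients and receives a dose $X_i\in\{1,\dots,K\}$, where $K\ge2$. Its measurements are $Y_{ij}=M(X_i)+\sigma(X_i)\epsilon_{ij}$. The errors are independent with a known distribution $G$ of mean zero and variance one, while $M$ and $\sigma>0$ are unknown. A measurement above $t_0$ is a toxicity, and $\pi(k)$ is its probability at dose $k$. For a target probability $p$, let $G(z_p)=1-p$ and put

$$f(k)=M(k)+z_p\sigma(k),\qquad \delta_k=f(k)-t_0,\qquad B_k=2|\delta_k|.$$

The minimizers of $|\pi(k)-p|$ and of $B_k$ are denoted by $v_1$ and $v_2$. From the cohort mean $\bar Y_i$ and standard deviation $S_i$, form

$$U_i=\bar Y_i+\frac{z_pS_i}{E\{S_i/\sigma(X_i)\}}=f(X_i)+\sigma(X_i)\eta_i .$$

The $\eta_i$ are independent copies of a variable $\eta$ with mean zero and finite variance. Let $s^2>0$ bound the variance of $U_i$ at every dose.

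For a slope $\beta>0$, the recursion of Cheung & Elkind (2010) is

$$X^*_{i+1}=X_i^*-\frac{V_i-t_0}{i\beta},\qquad V_i=U_i+\beta(X_i^*-X_i),\tag{1}$$

where $X_i$ is the level nearest to $X_i^*$, with halves rounded up. Call dose $k$ *low* if $\delta_k<-\beta/2$, *high* if $\delta_k>\beta/2$, and *acceptable* if $|\delta_k|<\beta/2$.

*Condition* 1. Some dose $v$ is acceptable, all doses below it are low, and all doses above it are high.

*Condition* 2. For some $1\le l<K$, doses $1,\dots,l$ are low and the others are high.

Cheung & Elkind's Proposition 1 assumes weak monotonicity of $f$ and $\pi$. Its part (a) takes $v_1=v_2$ and $B_{v_1}<\beta<\min_{k\ne v_1}B_k$, and concludes that $X_n=v_1$ eventually. These hypotheses imply Condition 1 with $v=v_1$, and their proof needs only that condition. Its part (b) takes $v_1\neq v_2$ and $\beta<\min_{k\ne v_1}B_k$, and concludes that $X_n\in\{v_1,v_2\}$ eventually. These hypotheses imply Condition 2 with $\{l,l+1\}=\{v_1,v_2\}$.

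Under Condition 1, define the settling time of a design and its exponent by

$$\tau=\sup\{n:X_n\ne v\},\qquad \Gamma=\liminf_{n\to\infty}-\frac1n\log \mathrm{pr}(\tau>n),$$

with $\tau=0$ if no wrong dose is given. The exponents will depend on the standardized margins

$$d^+=\min\left\{\frac{\delta_v+\beta/2}{\sigma(v)},\ \min_{k>v}\frac{\delta_k-\beta/2}{\sigma(k)}\right\},\qquad d^-=\min\left\{\frac{\beta/2-\delta_v}{\sigma(v)},\ \min_{k<v}\frac{-\delta_k-\beta/2}{\sigma(k)}\right\}.$$

Terms involving $d^+$ are omitted when $v=K$, and terms involving $d^-$ are omitted when $v=1$.

### 2.2. The procedure

We use the virtual observations at the two edges $X_i\pm1/2$ of the current level, centred at the threshold:

$$V_i^+=U_i+\beta/2-t_0,\qquad V_i^-=U_i-\beta/2-t_0 .\tag{2}$$

Each dose $k$ has a width $W_k$. The width of the current dose is split as $W_k=a+b$, where $a$ is the room left before escalation and $b$ is the room left before de-escalation. All these quantities start at zero, and the first dose is arbitrary. After a cohort at dose $k$, proceed as follows.

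*Step* 1. Replace $a$ by $a+V_i^+$, $b$ by $b-V_i^-$, and $W_k$ by $W_k+V_i^+-V_i^-$.

*Step* 2. Take one of three actions.

- If $a<0$ and $k<K$, move to dose $k+1$, with new values $b'=\min(-a,W_{k+1}/2)$ and $a'=W_{k+1}-b'$.
- If $b<0$ and $k>1$, move to dose $k-1$, with new values $a'=\min(-b,W_{k-1}/2)$ and $b'=W_{k-1}-a'$.
- Otherwise stay at dose $k$.

The two moves are mutually exclusive because $a+b>0$ after Step 1. We call this the *local recursion*. It never skips a level. It can escalate only when $U_i<t_0-\beta/2$, and de-escalate only when $U_i>t_0+\beta/2$.

To see the connection with (1), let $N_k(i)$ count the cohorts among the first $i$ that received dose $k$, so that $W_k=\beta N_k$. Define the assigned dose as $X^*=k+(b-a)/(2W_k)$, or as $k$ if $W_k=0$. While the level is unchanged, Step 1 reads

$$X_{i+1}^*=X_i^*-\frac{V_i-t_0}{N_k(i)\beta}.$$

Thus the index $i$ in the gain of (1) is replaced by the count at the current dose. Step 2 carries an overshoot into the next level, but never past its centre.

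### 2.3. The cost of a common gain: an illustration

Suppose that there is no noise, that $\delta_1=\delta_2=\delta_3=-0.6\beta$, and that $\delta_4=0$. Recursion (1) can be summed to give

$$nX^*_{n+1}=\sum_{i=1}^n\{X_i-(U_i-t_0)/\beta\}.\tag{3}$$

Started at dose 1, it gives dose 2 to the second cohort. The right side of (3) then equals $2.6n-1$, so dose 3 is first given to cohort 11. From there the right side equals $3.6n-11$, and dose 4 is first given to cohort 111. The local recursion has $V_i^+=-0.1\beta$ at each low dose, so it reaches dose 4 with the fourth cohort.

Under (1), crossing a level multiplies the elapsed time by a constant. An initial escalation stage can shorten the first ascent, but the same multiplication magnifies any later excursion caused by noise.

## 3. DESIGN PROPERTIES

### 3.1. Consistency and settling time

The first theorem requires only that, given the past, $U_i$ has a distribution determined by $X_i$, with mean $f(X_i)$ and variance at most $s^2$. Put $\Delta=\min_k|B_k-\beta|/2$.

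**THEOREM 1.** *The local recursion has the following properties.*

*(a) Under Condition 1, $X_n=v$ eventually with probability one. Moreover, for an absolute constant $C_0$,*

$$E(\tau)\le C_0K(1+s^2/\Delta^2)^2 .$$

*(b) Under Condition 2, with probability one $X_n\in\{l,l+1\}$ eventually and*

$$\frac{N_l(n)}n\to\frac{B_{l+1}-\beta}{B_l+B_{l+1}-2\beta}.$$

Both conclusions of Cheung & Elkind therefore hold for the local recursion. So does their bound on $|\pi(X_n)-p|$, which depends only on $X_n$ belonging to $\{v_1,v_2\}$. Part (b) also shows that the most frequently used dose is eventually $v_2$, when $f$ is increasing and $v_2$ is unique.

### 3.2. The optimal exponent

Let $\psi(\lambda)=\log E\{\exp(\lambda\eta)\}$, and let $I(x)=\sup_\lambda\{\lambda x-\psi(\lambda)\}$ be the Cramér rate function of $\eta$. Define

$$\gamma_1(x)=\min\{I(-xd^+),\,I(xd^-)\},\qquad \alpha=\frac{\min_k\sigma(k)}{\max_k\sigma(k)}.$$

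If $G$ has a finite moment generating function near zero, then $\gamma_1(\alpha)>0$.

Consider designs that choose doses from the earlier $U_i$, possibly with randomization. Call such a design *distribution-free* if $\tau<\infty$ almost surely whenever the means of the $U_i$ increase with dose and satisfy Condition 1, whatever their dose-specific distributions with finite variance. Recursion (1) is distribution-free by the convergence theorem of Blum (1954). The local recursion is distribution-free by Theorem 1.

**THEOREM 2.** *Assume Condition 1.*

*(a) For every $0<\gamma<\gamma_1(\alpha)$ there is a $\lambda>0$ such that the local recursion satisfies*

$$\mathrm{pr}(X_{n+1}\ne v)\le6\exp\left\{-n\gamma+K\left(L+\frac{L^2}{\lambda\beta}\right)\right\},\qquad L=\gamma+\log(2n),$$

*for all $n\geq1$. Here $\lambda$ depends only on $\gamma$, the distribution of $\eta$, $\alpha d^\pm$ and $\max_k\sigma(k)$. Hence $\Gamma\ge\gamma_1(\alpha)$.*

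*(b) If $G$ has a positive density on the real line, every distribution-free design has $\Gamma\le\gamma_1(1)$.*

*In particular, if $G$ has a positive density and $\sigma$ is constant, the local recursion has $\Gamma=\gamma_1(1)$, which is the largest exponent of any distribution-free design.*

The procedure uses neither the margins nor the value of $\sigma$. With constant variance, a single design is therefore optimal at all curves satisfying Condition 1 simultaneously.

We next compare it with (1) and with the interval rule. That rule escalates when the average of all the $U_i$ at the current dose is below $t_0-\beta/2$, de-escalates when the average is above $t_0+\beta/2$, and otherwise stays.

**PROPOSITION 1.** *Assume Condition 1, and in (b) and (c) assume that $G$ has a positive density and $v<K$.*

*(a) If (1) starts at dose 1 and $v>1$, then*

$$E(\tau)\ge\frac12\exp\left\{\frac{(2v-3)\beta-8s}{\beta+\max_kB_k}-1\right\}.$$

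*(b) Recursion (1) has*

$$\Gamma\le I\left\{-\frac{B_K-\beta}{2\sigma(K)}\right\}\prod_{k=v+1}^{K-1}\frac{B_k-\beta}{B_k+\beta}.$$

*(c) The interval rule has $\Gamma\le\frac12I\{-(\delta_v+\beta/2)/\sigma(v)\}$.*

With $\beta$, $s$, $\Delta$ and $\max_kB_k$ fixed, the bound in (a) grows exponentially in $v$. Theorem 1(a) is thus false for the original recursion.

For (b), take $\sigma$ constant, and suppose that the high doses form a plateau $B_k=B$ which determines $\gamma_1(1)$. Then (1) attains at most a fraction $\{(B-\beta)/(B+\beta)\}^{K-v-1}$ of the optimal exponent. By continuity, strictly increasing curves come arbitrarily close to this loss. By (c), the interval rule attains at most half of the optimum when the margin $\delta_v+\beta/2$ determines $\gamma_1(1)$.

### 3.3. Unknown and unequal variances

Now let $G$ be standard normal, with $M(k)$ and $\sigma(k)$ unknown at every dose. We allow competitors that use the individual measurements and exploit normality. Call a design *normal-consistent* if $\tau<\infty$ almost surely in every normal scenario in which $f$ and $\pi$ are increasing and Condition 1 holds. Define

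$$J(x)=\min_{u>0}\left[\frac{u^2-1}2-\log u+\frac{\{x+z_p(u-1)\}^2}2\right].$$

This is the smallest Kullback–Leibler divergence $\mathrm{KL}(F',F)$ between normal distributions such that the upper $p$-quantile of $F'$ lies $x$ standard deviations of $F$ below that of $F$. The function $J$ is convex, and

$$\frac{x^2}{2(1+z_p^2)}\le J(x)\le\frac{x^2}2 .\tag{4}$$

The lower bound follows from $\log u\le u-1$, and the upper bound from taking $u=1$. Put

$$\gamma_2=m\min\{J(d^+),J(-d^-)\},\qquad \gamma_0=m\min_\pm J\{z_p\pm(1+z_p^2)^{1/2}\}.$$

The constant $\gamma_0$ is positive and depends only on $m$ and $p$.

The *studentized recursion* works in stages. Stage $i$ gives the current dose to $\lceil\log(i+1)\rceil$ cohorts, which contain $q_i=m\lceil\log(i+1)\rceil$ patients. With sums taken over these patients, let

$$R_i(t)=\frac{\sum(Y-t)}{\{q_i\sum(Y-t)^2\}^{1/2}},\qquad \rho_0=-\frac{z_p}{(1+z_p^2)^{1/2}}.$$

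Steps 1 and 2 are applied after each stage, with (2) replaced by

$$V_i^\pm=q_i\{R_i(t_0\mp\beta/2)-\rho_0\}\pm1.\tag{5}$$

The settling time is still counted in cohorts.

**THEOREM 3.** *Assume normal noise and Condition 1.*

*(a) The studentized recursion has $\Gamma\ge\min(\gamma_2,\gamma_0)>0$, and so it is normal-consistent.*

*(b) Every normal-consistent design has $\Gamma\le\gamma_2$.*

*Hence, whenever $\gamma_2\le\gamma_0$, the studentized recursion has $\Gamma=\gamma_2$ and is optimal among all normal-consistent designs.*

The restriction $\gamma_2\le\gamma_0$ excludes only scenarios in which the recursion already has exponent at least $\gamma_0$. If $1<v<K$, then $\min(d^+,d^-)\le\beta/\{2\sigma(v)\}$. By (4), the restriction then holds whenever

$$m\beta^2/\{8\sigma^2(v)\}\le\gamma_0 .\tag{6}$$

Some restriction is needed, as the next result shows. Degenne (2023) found related obstructions for fixed-budget identification in bandit models.

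**PROPOSITION 2.** *Let $K=2$. No normal-consistent design has $\Gamma=\gamma_2$ in every normal scenario satisfying Condition 1.*

## 4. DESIGN CALIBRATION

Let $B_*=\min_{k\ne v}B_k$, so that the window for the slope is $B_v<\beta<B_*$. Cheung & Elkind (2010, § 4.1) favour the largest slope that guarantees consistency, since it minimizes the asymptotic variance of $X_n^*$. The exponent points to a different choice.

Suppose that $1<v<K$ and that $G$ has a positive density. As $\beta$ approaches either end of the window, one of the margins tends to zero. By Theorem 2(b), so does the best exponent available to a distribution-free design. With constant variance,

$$\min(d^+,d^-)=\frac\Delta\sigma=\frac{\min(\beta-B_v,\,B_*-\beta)}{2\sigma},$$

which is largest at the midpoint $\beta=(B_v+B_*)/2$. The midpoint minimizes the bound in Theorem 1(a). When $\eta$ is symmetric, it also maximizes the exponent, which is then $I(\Delta/\sigma)$.

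For example, suppose that one dose is exactly on target and that only a lower bound on $B_*$ is known. The worst-case margin is then maximized by setting $\beta$ to half of that bound.

## 5. APPLICATION TO NEUSTART

The redesign of NeuSTART by Cheung & Elkind (2010, § 5.2) has five doses, normal noise, $m=3$, $p=0.1$ and $\beta=0.29$. It uses $0.59$ as a conservative lower value for the standard deviation at the target.

For this $p$ we have $\gamma_0/m=J(-0.344)=0.0319$. If $\sigma(v)\ge0.59$, then $\beta^2/\{8\sigma^2(v)\}\le0.0303$, so (6) holds. The studentized recursion is therefore optimal in every such scenario that satisfies Condition 1 with an interior target, whatever the variances at the other doses.

As a numerical example, take $\sigma(k)=0.59$ and toxicity probabilities $0.02$, $0.10$, $0.20$, $0.22$ and $0.24$. Then $v=2$, $d^+=0.194$ and $d^-=0.246$. The optimal exponent per patient is $\gamma_2/m=0.0105$.

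For normal noise the cohort mean and standard deviation are independent, so $\psi(\lambda)\ge\lambda^2/(2m)$ and $I(x)\le mx^2/2$. The product in Proposition 1(b) equals $0.099$. Hence the exponent of (1) per patient is at most $0.099\times0.329^2/2=0.0054$.

## 6. DISCUSSION

We have concentrated on the speed of convergence because the window itself leaves little room for improvement. Suppose that $G$ has a positive density, and consider any design that is consistent under Condition 1. The argument of Azriel et al. (2011), given below as Lemma 3(b), shows that it settles with positive probability on every acceptable dose. The same argument shows that it cannot settle on an interior dose that is low or high. For monotone curves, its range of almost sure consistency can therefore be extended only through the end doses or the equalities $B_k=\beta$.

Three questions remain open. For nonnormal noise with unequal variances, Theorem 2 leaves a gap between $\gamma_1(\alpha)$ and $\gamma_1(1)$. The threshold $\gamma_0$ in Theorem 3 need not be the largest possible. Finally, we have no rate under Condition 2.

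Our optimality statements concern long trials. The finite-sample bounds are too loose to rank designs with 33 patients, and we have not run simulations. In particular, § 4 does not supersede the small-sample evidence of Cheung & Elkind on the choice of $\beta$.

## APPENDIX

### Technical details

The first two lemmas apply to Steps 1 and 2 with any scores satisfying $V_i^+-V_i^-\ge\kappa>0$. For (2), a stage is one cohort and $\kappa=\beta$. For (5), write $R_i(t)=x/(1+x^2)^{1/2}$ with $x=(\bar Y-t)/\hat\sigma$, where $\bar Y$ and $\hat\sigma$ are the maximum likelihood estimates from the stage. Thus $R_i(t)$ decreases in $t$, and we may take $\kappa=2$.

We use three elementary facts.

- At the start of a stage at dose $k$, we have $a\ge0$ if $k<K$, and $b\ge0$ if $k>1$.
- At the $(j+1)$th move into a dose, its width is at least $j\kappa$.
- The procedure is unchanged if we reverse the order of the doses and exchange $(a,V^+)$ with $(b,-V^-)$. Each statement below therefore has a mirror image.

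Fix any reference dose $v$. For a state with current dose $k$, define

$$D^+=\begin{cases}-a,&k=v,\\ b+\sum_{v<j<k}W_j,&k>v,\end{cases}\qquad D^-=\begin{cases}-b,&k=v,\\ a+\sum_{k<j<v}W_j,&k<v.\end{cases}$$

Then $D^+\ge0$ for $k>v$, and $D^-\ge0$ for $k<v$. A tilde denotes a value after Step 1, and a prime denotes a value after Step 2. Thus $\tilde D^+=D^+-V^+$ if $k=v$, and $\tilde D^+=D^+-V^-$ if $k>v$. A move is *inward* if it reduces $|k-v|$.

**LEMMA 1.** *Let $k\ge v$. If $k'\ge k$, then $(D^+)'\le\tilde D^+$. If $k'=k-1\ge v$, then*

$$(D^+)'\le\max(\tilde D^+,\,D^+-W_{k'}/2).$$

*If $k'=k-1=v$, then also $(D^-)'\le-W_v/2$.*

*Proof.* There is nothing to prove if $k'=k$. If $k'=k+1$, then $b'\le-\tilde a$. This is the claim when $k=v$, and it gives the claim when $k>v$ because $-\tilde a+\tilde W_k=\tilde b$. If $k'=k-1\ge v$, then

$$(D^+)'=-a'+\sum_{v<j<k}W_j=\max(\tilde b,-W_{k'}/2)+\sum_{v<j<k}W_j ,$$

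and the bound follows from $b\ge0$. Finally, $b'\ge W_{k'}/2$ after a de-escalation. $\square$

**LEMMA 2.** *Let $k_i$ be the dose at stage $i$, let $\lambda^+,\lambda^->0$, and put $\lambda=\min(\lambda^+,\lambda^-)$. Suppose that, given the past, each of the following has expectation at most a constant $r_i$:*

- *if $v<K$, the variable $\exp(-\lambda^+V_i^+)$ when $k_i=v$, and $\exp(-\lambda^+V_i^-)$ when $k_i>v$;*
- *if $v>1$, the variable $\exp(\lambda^-V_i^-)$ when $k_i=v$, and $\exp(\lambda^-V_i^+)$ when $k_i<v$.*

*Then, for $0<\omega\le1$ and $L=\log(2/\omega)$,*

$$\mathrm{pr}(k_{n+1}\ne v)\le2\exp\left\{K\left(L+\frac{L^2}{\lambda\kappa}\right)\right\}\prod_{i=1}^n(r_i+\omega).$$

*Proof.* At the start of stage $i$, let

$$\Phi_i=\exp(\lambda^+D^+)\,1(k_i\ge v,\ v<K)+\exp(\lambda^-D^-)\,1(k_i\le v,\ v>1).$$

Then $\Phi_1\le2$, and $\Phi_i\ge1$ when $k_i\ne v$. Let $\tilde\Phi_i$ be the same expression with $\tilde D^\pm$ in place of $D^\pm$. Its conditional expectation is at most $r_i\Phi_i$.

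By Lemma 1, $\Phi_{i+1}\le\tilde\Phi_i$ unless the stage ends with an inward move. For an inward move to $k'$, Lemma 1 and $\Phi_i\ge1$ give

$$\Phi_{i+1}\le\tilde\Phi_i+2\Phi_i\exp(-\lambda W_{k'}/2).$$

Let $\Pi_i$ be the product of the factors $\max\{1,2\omega^{-1}\exp(-\lambda W_{k'}/2)\}$ over the inward moves made before stage $i$. In every case,

$$\Phi_{i+1}/\Pi_{i+1}\le(\tilde\Phi_i+\omega\Phi_i)/\Pi_i .$$

Hence $E(\Phi_{n+1}/\Pi_{n+1})\le2\prod_{i\le n}(r_i+\omega)$. The growth of the widths gives the deterministic bound

$$\log\Pi_{n+1}\le K\sum_{j\ge0}(L-\lambda\kappa j/2)_+\le K\{L+L^2/(\lambda\kappa)\}.$$

Markov's inequality completes the proof. $\square$

*Proof of Theorem* 1(a). Put $e_i=U_i-f(X_i)$, $h=1+s^2/\Delta^2$ and $c=h\Delta$. Let $H(x)=|x|$ for $|x|\ge c$, and $H(x)=(x^2+c^2)/(2c)$ otherwise. Then $|x|\le H(x)\le\max(|x|,c)$. The function $H$ has Lipschitz constant 1, and its derivative has Lipschitz constant $1/c$.

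At the start of cohort $i$, define $Z_i=D^+$ if $X_i>v$ and $Z_i=D^-$ if $X_i<v$. If $X_i=v$, define $Z_i=H(\xi)-W_v/2$, where $\xi=(b-a)/2$. At dose $v$ we have $|\xi|-W_v/2=\max(D^+,D^-)$.

Suppose that $X_i=v$. Whether or not the dose changes, Lemma 1 gives

$$Z_{i+1}-Z_i\le\zeta_i:=H(\xi-\delta_v-e_i)-H(\xi)-\beta/2 .$$

The conditional mean of $\zeta_i$ is at most $|\delta_v|+s^2/(2c)-\beta/2\le-\Delta/2$.

Suppose that $X_i>v$, and put $\zeta_i=\max(-\Delta-e_i,-c)$, so that $-V_i^-\le\zeta_i$. Since $(x-y)_+\le x^2/(4y)$ for $y>0$, the conditional mean of $\zeta_i$ is at most $-\Delta+s^2/\{4(c-\Delta)\}=-3\Delta/4$. Without an inward move, $Z_{i+1}-Z_i\le\zeta_i$. With an inward move to $k'$, Lemma 1 and the upper bound on $H$ give

$$Z_{i+1}-Z_i\le\max(-V_i^-,\,c-W_{k'}/2)\le\zeta_i+2c\,1(W_{k'}<4c).\tag{A1}$$

The case $X_i<v$ is the mirror image.

Because $\Delta\le\beta/2$, each dose is entered at most $1+4c/\beta\le3h$ times while its width is below $4c$. Also $Z_1\le c$. Therefore

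$$Z_{n+1}\le7Kh^2\Delta-n\Delta/2+A_n,$$

where $A_n=\sum_{i\le n}\chi_i$ and $\chi_i$ is $\zeta_i$ minus its conditional mean. Each $\zeta_i$ is a function of $e_i$ with Lipschitz constant 1. Hence $\chi_i$ has conditional variance at most $s^2$, and $|\chi_i|\le|e_i|+s$.

If $X_{n+1}\ne v$, then $Z_{n+1}\ge0$. For $n\ge28Kh^2$ this forces $A_n\ge n\Delta/4$. Consequently

$$E(\tau)\le1+28Kh^2+\sum_{N=2,4,8,\dots}N\,\mathrm{pr}\left(\max_{n\le N}A_n\ge N\Delta/8\right).\tag{A2}$$

We use the inequality of Freedman (1975) in the following form. If a supermartingale starts at zero and has increments at most $y$, with conditional second moments at most $s^2$, then it reaches $x$ within $N$ steps with probability at most $\{3Ns^2/(xy)\}^{x/y}$. Apply this to the increments $\min(\chi_i,y)$, with $x=N\Delta/8$ and $y=x/2$. For $N>32h$ we have $y-s\ge N\Delta/32$, so the probability in (A2) is at most

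$$N\sum_{k=1}^K\mathrm{pr}_k(|e|>N\Delta/32)+(384h/N)^2,$$

where $\mathrm{pr}_k$ refers to the error distribution at dose $k$.

The sum of $N^2$ over powers of two below $t$ is at most $4t^2/3$. The first term therefore contributes at most an absolute multiple of $Kh$ to (A2). The second term contributes at most an absolute multiple of $h$, as do the indices $N\le32h$. This proves the bound, and hence $\tau<\infty$ almost surely. $\square$

*Proof of Theorem* 1(b). Take $l$ as the reference dose. Let $Z_i=D^+$ if $X_i>l$, and $Z_i=0$ otherwise. Define $c$ as above, and define $\zeta_i$ as above when $X_i>l$.

If $X_i>l$ and $X_{i+1}>l$, the increment of $Z$ is at most $\zeta_i$, apart from finitely many additions of $2c$ as in (A1). On a move down to $l$, it is at most $0\le\zeta_i+c$. If $X_i=l$, it is at most $|V_i^+|$, and if $X_i<l$, it is zero. The strong law for martingales now gives, almost surely and for some constant $C_1$,

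$$\sum_{k>l}N_k(n)\le C_1N_l(n)+o(n),\qquad\sum_{k\le l}N_k(n)\le C_1N_{l+1}(n)+o(n),$$

where the second inequality is the mirror image of the first. It follows that $n\le(C_1+C_1^2)N_j(n)+o(n)$ for $j=l,l+1$. Thus $W_l$ and $W_{l+1}$ grow linearly.

Next, sum the increments from the last cohort at dose $l$. The martingale partial sums up to time $n$ are $o(n)$, and so is $\max_{i\le n}|V_i^\pm|$. Hence $Z_{n+1}=o(n)$. But $X_{n+1}>l+1$ requires $Z_{n+1}\ge W_{l+1}$, so this happens only finitely often. The same holds for $X_{n+1}<l$.

Overshoots are $o(n)$, so the truncation in Step 2 is eventually inactive. From then on, consider the quantity equal to $-a$ at dose $l$ and to $b$ at dose $l+1$. It changes by exactly $-V_i^+$ at dose $l$ and by $-V_i^-$ at dose $l+1$, and it is $o(n)$. Therefore

$$N_l(n)(B_l-\beta)-N_{l+1}(n)(B_{l+1}-\beta)=o(n),$$

which gives the limit. $\square$

*Proof of Theorem* 2(a). Write $\bar\sigma=\max_k\sigma(k)$. Choose $\mu>0$ with $\mu\alpha d^+-\psi(-\mu)\ge\gamma$, and put $\lambda^+=\mu/\bar\sigma$. Each score in the first hypothesis of Lemma 2 has the form $V=\sigma(k)(d+\eta)$ with $d\ge d^+$. Since $\psi$ is convex with its minimum at zero,

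$$\log E\{\exp(-\lambda^+V)\}=-\lambda^+\sigma(k)d+\psi\{-\lambda^+\sigma(k)\}\le-\mu\alpha d^++\psi(-\mu)\le-\gamma .$$

Choose $\lambda^-$ in the same way; if one side is absent, take $\lambda^+=\lambda^-$. Apply Lemma 2 with $r_i=\exp(-\gamma)$ and $\omega=\exp(-\gamma)/n$, and use $2(1+1/n)^n<6$. Summing the resulting bound over all later cohorts gives $\Gamma\ge\gamma$. $\square$

For the bounds on competing designs, a scenario $P$ specifies the distribution $P_k$ of the data from one cohort at each dose. A design *settles at* $k$ if $X_n=k$ eventually.

**LEMMA 3.** *Fix a design and two scenarios such that $Q_k$ is absolutely continuous with respect to $P_k$ for every $k$. Let $\ell_n$ be the loglikelihood ratio of $Q$ to $P$ for the first $n$ cohorts.*

*(a) Suppose that $P$ satisfies Condition 1 and that the design has exponent $\Gamma>\gamma$ under $P$. Then, $Q$-almost surely, $X_n=X_{n+1}=v$ for all sufficiently large $n$ with $\ell_n\le n\gamma$.*

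*(b) If $Q_k=P_k$ and the design settles at $k$ with positive $Q$-probability, then it does so with positive $P$-probability.*

*Proof.* Let $E_n$ be the event that $X_n\ne v$ or $X_{n+1}\ne v$. It is determined by the first $n$ cohorts and any auxiliary randomization. Hence

$$Q(E_n,\ \ell_n\le n\gamma)\le\exp(n\gamma)P(\tau\ge n),$$

which is summable. The Borel–Cantelli lemma gives (a).

For (b), choose $n$ such that the event $\{X_i=k\text{ for all }i>n\}$ has positive $Q$-probability. Its conditional probability given the first $n$ cohorts is the same function under both scenarios. The distribution of those cohorts under $Q$ is absolutely continuous with respect to that under $P$, and (b) follows. $\square$

*Proof of Theorems* 2(b) *and* 3(b). In Theorem 2, the data from a cohort are $U_i$, and any distribution with finite variance is allowed. In Theorem 3, the data are the $m$ measurements, and normal samples are allowed. Call a scenario *covered* if the design is required to be consistent under it.

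Let $P$ be the true scenario. In both settings, every location shift of $P_k$ is equivalent to $P_k$. For $U_i$, this holds because the cohort mean has a positive conditional density given the residuals. Suppose that $v<K$. We prove two claims for allowed distributions $F$ with finite divergence.

First, if $F$ makes dose $v$ low, then $\Gamma\le\mathrm{KL}(F,P_v)$. Let $Q$ agree with $P$ except that $Q_v=F$. By the strong law, $\limsup\ell_n/n\le\mathrm{KL}(F,P_v)$ almost surely under $Q$. If $\Gamma$ were larger, Lemma 3(a) would make the design settle at $v$ under $Q$. Now keep $F$ at dose $v$, shift dose $v+1$ so that $\delta_{v+1}=0$, and shift the remaining doses successively outwards until the scenario is covered. Its target is $v+1$. By Lemma 3(b), the design settles at $v$ with positive probability in this scenario, a contradiction.

Second, if $k>v$ and $F$ makes dose $k$ acceptable, then $\Gamma\le\mathrm{KL}(F,P_k)$. Take $Q_k=F$, and shift the other doses to obtain a covered scenario $Q$ with target $k$. Under $Q$ the design settles at $k$, so $\ell_n/n\to\mathrm{KL}(F,P_k)$. If $\Gamma$ were larger, Lemma 3(a) would make it settle at $v$ as well, which is impossible.

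Apply the appropriate claim to the dose that attains the minimum defining $d^+$. Any allowed $F$ that lowers $f$ at this dose by $x$ standard deviations is eligible, provided that $x$ is slightly larger than $d^+$.

In the normal case, the smallest divergence is $mJ(x)$. Letting $x\downarrow d^+$ gives $\Gamma\le mJ(d^+)$.

In the distribution-free case, restrict the distribution of $\eta$ to $[-t,t]$, where $t>x$, and tilt it exponentially to have mean $-x$. The divergence of the result from the distribution of $\eta$ is

$$I_t(-x)=\sup_\lambda\left[-\lambda x-\log E\{\exp(\lambda\eta)1(|\eta|\le t)\}\right].$$

This decreases to $I(-x)$ as $t\to\infty$. Indeed, the sets of $\lambda$ on which the bracket is at least $\lim_tI_t(-x)$ are nested, nonempty and compact, and monotone convergence applies at a common point. The function $I$ is finite and convex, hence continuous, so $\Gamma\le I(-d^+)$.

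The bounds involving $d^-$ are the mirror images. $\square$

*Proof of Proposition* 1. For (a), put $B=\max_kB_k$. Since $X_i\le\max(X_i^*,1)+1/2$, recursion (1) gives

$$X^*_{i+1}\le\max(X_i^*,1)+\frac{B+\beta}{2i\beta}-\frac{e_i}{i\beta}.$$

By Kolmogorov's inequality, $\sup_j|\sum_{i\le j}e_i/i|\le2s$ with probability at least $1/2$. On that event, summing from the last index with $X_i^*\le1$ gives

$$X^*_{n+1}\le1+\frac{B+\beta}{2\beta}(1+\log n)+\frac{4s}\beta$$

for all $n$. Take $n=\tau$ and use $X^*_{\tau+1}\ge v-1/2$.

For (b) and (c), we use a fact about independent and identically distributed summands. If the total of $t$ summands is nonnegative, some cyclic shift has all its partial sums nonnegative. The probability that all $t$ partial sums are nonnegative is therefore at least $1/t$ times the probability that the total is nonnegative. Cramér's theorem gives the exponential order of the latter (Dembo & Zeitouni, 1998, § 2.2).

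For (b), let $T_n=nX^*_{n+1}$, and let $E_t$ be the event that $X_2=\dots=X_{t+1}=K$. By (3), it occurs if $T_1\ge K-1/2$ and the partial sums of $-V_2^-,\dots,-V_t^-$, observed at dose $K$, are nonnegative. Hence

$$\mathrm{pr}(E_t)\ge\exp\left[-tI\left\{-\frac{B_K-\beta}{2\sigma(K)}\right\}-o(t)\right].$$

Let $C_2$ be the reciprocal of the product in the statement. Given $E_t$, with probability tending to one, all partial sums of the $e_i$ over $t<i\le C_2t$ are at most $t^{2/3}$ in absolute value. We work on this event.

For $v<k\le K$, let $n_k$ be the first $n\ge t$ with $T_n<n(k-1/2)$, so that $n_K>t$. Suppose that $k<K$ and $n_k\le C_2t$. Let $n'$ be the last index before $n_k$ with $T_{n'}\ge n'(k+1/2)$. Then $n'\ge n_{k+1}-1$, and cohorts $n'+2,\dots,n_k$ receive dose $k$. By (3),

$$n_k(k-1/2)>n'(k+1/2)+(n_k-n')\{k-B_k/(2\beta)\}-o(t).$$

Thus $n_k(B_k-\beta)\ge n_{k+1}(B_k+\beta)-o(t)$. Iterating gives $\tau\ge n_{v+1}\ge C_2t-o(t)$, which proves (b).

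For (c), suppose that the first $t$ running averages at dose $v$ are all below $t_0-\beta/2$. This has probability at least $\exp[-tI\{-(\delta_v+\beta/2)/\sigma(v)\}-o(t)]$. Each of the first $t$ cohorts at dose $v$ is then followed by a cohort at dose $v+1$, so $\tau\ge2t$. $\square$

The next lemma is a self-normalized large deviation calculation, in the spirit of Shao (1997).

**LEMMA 4.** *Let $x\ne0$ and $\theta=x-z_p$, and suppose that $\theta^2\le1+z_p^2$. Let $R=\sum Y/(q\sum Y^2)^{1/2}$ be computed from $q$ independent $N(\theta,1)$ variables. There is a nonzero $\lambda$ with the sign of $x$ such that*

$$\lim_{q\to\infty}q^{-1}\log E[\exp\{-\lambda q(R-\rho_0)\}]=-J(x).$$

*Proof.* The sample mean is normal and is independent of the sample variance, which is a scaled chi-squared variable. Hence $(\bar Y,\hat\sigma)$ satisfies a large deviation principle on $\mathbb R\times(0,\infty)$, with good rate function $(u^2-1)/2-\log u+(\mu-\theta)^2/2$ at $(\mu,u)$.

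Substitute $\mu=\rho w$ and $u=(1-\rho^2)^{1/2}w$, and minimize over $w>0$. The rate function of $R$ on $(-1,1)$ is then

$$\Lambda(\rho)=-\tfrac12\log(1-\rho^2)-g(\theta\rho)+\tfrac12(\theta^2-1),\qquad g(y)=\max_{w>0}\left(yw+\log w-\tfrac12w^2\right).$$

Since $\rho=\rho_0$ means $\mu=-z_pu$, we have $\Lambda(\rho_0)=J(x)$. As $R$ is bounded, Varadhan's lemma (Dembo & Zeitouni, 1998, Theorem 4.3.1) identifies the required limit as $-\inf_\rho\{\Lambda(\rho)+\lambda(\rho-\rho_0)\}$.

Now $g'(y)=\{y+(y^2+4)^{1/2}\}/2$, so $0<g''<1$. Also $-\frac12\log(1-\rho^2)$ is convex as a function of $\rho^2$, and $(1-\rho_0^2)^{-1}=1+z_p^2$. Together these give

$$\Lambda(\rho)\ge\Lambda(\rho_0)+\Lambda'(\rho_0)(\rho-\rho_0)+\tfrac12(1+z_p^2-\theta^2)(\rho-\rho_0)^2.\tag{A3}$$

With $\lambda=-\Lambda'(\rho_0)$, the infimum therefore equals $J(x)$.

Finally, $\Lambda$ vanishes at $\rho_1=\theta/(1+\theta^2)^{1/2}$, and $\rho_1-\rho_0$ has the sign of $x$. By (A3), $\lambda(\rho_1-\rho_0)\ge J(x)>0$, which determines the sign of $\lambda$. $\square$

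*Proof of Theorem* 3(a). Let $\gamma=\min(\gamma_2,\gamma_0)$, and choose $x^+,x^->0$ with $mJ(x^+)=mJ(-x^-)=\gamma$. The function $J$ increases strictly on moving away from zero in either direction. Hence $x^\pm\le d^\pm$, and Lemma 4 applies to both $x^+$ and $-x^-$. Denote the resulting multipliers by $\lambda^+$ and $-\lambda^-$.

At dose $k$, the variables $(Y-t_0\pm\beta/2)/\sigma(k)$ are normal with unit variance and mean $(\delta_k\pm\beta/2)/\sigma(k)-z_p$. The statistic $R$ is scale invariant, and it increases when a positive constant is added to the sample. The hypotheses of Lemma 2 therefore hold for the scores (5), with

$$r_i=\exp[-(q_i/m)\{\gamma-o(1)\}]\qquad(i\to\infty).$$

Let $n_j=\sum_{i\le j}q_i/m\sim j\log j$ be the number of cohorts in the first $j$ stages. Apply Lemma 2 to these stages with $\omega=\exp(-\gamma q_j/m)$. Then $L=O(\log j)$ and $\omega\le\exp(-\gamma q_i/m)$ for $i\le j$. Since $j=o(n_j)$, we obtain

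$$\mathrm{pr}(k_{j+1}\ne v)\le\exp[-n_j\{\gamma-o(1)\}].$$

Sum over later stages and use $n_{j+1}/n_j\to1$ to conclude that $\Gamma\ge\gamma$. $\square$

*Proof of Proposition* 2. For large $x$, put $\sigma_0=\beta/(2x)$. Define two scenarios by their values of $\{\delta_k,\sigma(k)\}$:

| | Dose 1 | Dose 2 |
|---|---|---|
| $P^{(1)}$ | $(0,\ \sigma_0)$ | $(\beta/2+\sigma_0,\ \sigma_0/x)$ |
| $P^{(2)}$ | $(-\beta/2-\sigma_0,\ \sigma_0/x)$ | $(0,\ \sigma_0)$ |

Both are covered, with targets 1 and 2. Their values of $\gamma_2$ are $mJ(x)$ and $mJ(-x)$.

Let $Q$ take dose 1 from $P^{(2)}$ and dose 2 from $P^{(1)}$. Then $Q$ differs from $P^{(j)}$ only at dose $j$. The two divergences per cohort are both $m\{x^2/2+O(x)\}$; let $\bar J$ be the larger. By the definition of $J$, one of $J(x)$ and $J(-x)$ is at least $(x-|z_p|)^2/2$, and (4) bounds the other from below. Hence $mJ(x)+mJ(-x)>\bar J$ for large $x$. Fix such an $x$, and choose $w\in(0,1)$ with

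$$mJ(x)>w\bar J,\qquad mJ(-x)>(1-w)\bar J .$$

Suppose that a normal-consistent design attains both exponents. Under $Q$, the loglikelihood ratio of $Q$ to $P^{(j)}$ is at most $N_j(n)\bar J+o(n)$ almost surely. For every $n$, either $N_1(n)\le wn$ or $N_2(n)\le(1-w)n$. Applying Lemma 3(a) to both scenarios shows that $X_{n+1}=X_n$ for all large $n$, almost surely under $Q$.

The design therefore settles at some dose $j$ with positive $Q$-probability. At that dose $Q$ agrees with $P^{(3-j)}$. By Lemma 3(b), the design settles at the wrong dose with positive probability under $P^{(3-j)}$, a contradiction. $\square$
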